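# Kernel Sums-of-Squares Suffer from the Curse of Dimensionality for Every Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel sums-of-squares are linear models whose values are non-negative, or positive semi-definite (PSD), by construction. They approximate smooth functions at fast rates when the zeros of the target are non-degenerate. Yet it has remained open whether a better kernel could remove this assumption. In this paper, we show that no kernel can. For any $m$ features on $[-1,1]^d$, with $d\ge 24$, some non-negative quartic polynomial bounded by one is at distance at least $c\,m^{-16/(d-23)}$ from all sums-of-squares of these features. Since a grid achieves $m^{-2/d}$, the optimal exponent is of order $1/d$, however smooth the targets are. We prove similar bounds for infinite-dimensional kernels under a norm constraint, for PSD-valued functions, and for Hessians of convex functions. We then apply our results to optimization, and show that $\varepsilon$-accurate semidefinite relaxations of quartic minimization, and of the set of separable states, have optimal size $\varepsilon^{-\Theta(d)}$. Finally, we derive a lower bound for regularized non-negative regression.

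**Keywords:** kernels, sums of squares, positive semi-definite matrices, lower bounds, semidefinite relaxations

## 1. Introduction

Linear models turn smoothness into fast rates. With $m$ well-chosen features, they approximate all $s$ times differentiable functions of $d$ variables with error $O(m^{-s/d})$, so the dimension leaves the exponent when $s$ is of order $d$. Many tasks also require outputs that are non-negative everywhere. For these, Marteau-Ferey et al. (2020) introduced the kernel sum-of-squares (SoS) model $x\mapsto\langle\phi(x),B\phi(x)\rangle$ with $B\succeq0$, which Muzellec et al. (2021) extended to PSD-valued functions. It has been used in global optimization (Rudi et al., 2020; Woodworth et al., 2022), optimal transport (Vacher et al., 2021) and density estimation (Rudi and Ciliberto, 2021).

Yet the fast rates in these works need more than smoothness. They rely on writing the target as a sum of squares of smooth functions, which is guaranteed by conditions such as strict positivity, invertible Hessians at the zeros, or strong convexity. Without them, smooth decompositions may not exist (Bony et al., 2006). For trigonometric features of degree $s$, Bach and Rudi (2023) obtain exponential convergence in the non-degenerate case and $O(s^{-2})$ in general, and they ask whether the general rate is optimal. Lower bounds on the degree of polynomial certificates are given by Baldi and Slot (2024) and Blomenhofer et al. (2026).

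These obstructions concern particular features. They leave open whether *some* kernel gives non-negative models the rates of unconstrained ones. The choice of features can matter a great deal: Ben-Tal and Nemirovski (2001) approximate the disc with a linear program of size $O(\log(1/\varepsilon))$, whereas a polygon needs order $\varepsilon^{-1/2}$ sides.

Two lines of work do apply to arbitrary features. Scheiderer (2018) showed that cones of non-negative polynomials generally have no exact semidefinite representation, and Fawzi (2021) proved the same for separable states. Their proofs use the generic smoothness of semialgebraic maps and give no rate. Alternatively, Lee et al. (2015) and Harrow et al. (2019) bound the size of semidefinite relaxations as the dimension grows, but their bounds do not grow with the precision once the dimension is fixed. In comparison, we fix $d$ and prove lower bounds of the form $\varepsilon^{-\Omega(d)}$. To our knowledge, no lower bound polynomial in $1/\varepsilon$ was known for these sets.

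**Contributions.** In the first part of this work, we study approximation by arbitrary PSD models:

1. For every bounded kernel, parameters of Hilbert–Schmidt norm $R$ have worst-case error at least $R^{-O(1/d)}$, in every $L^p$ norm (Theorem 3). The hard targets are explicit polynomials, of degree four in the scalar case and degree two in the matrix case.
2. For $d\ge24$, no bounded kernel represents all non-negative quartics, or the Hessians of all convex quartics, with Hilbert–Schmidt parameters (Corollary 4).
3. With $m$ features and no norm constraint, the optimal worst-case error is $m^{-\Theta(1/d)}$ (Corollary 5 and Proposition 6).

In the second part, we draw consequences for optimization and learning:

4. We give quantitative versions of the theorems of Scheiderer and Fawzi, which are tight up to a constant factor in the exponent (Theorem 8).
5. We bound from below the error of regularized kernel SoS regression (Corollary 9).

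## 2. Background and Setting

### 2.1 Notation

We work on $\mathcal X=[-1,1]^d$ with the uniform probability measure. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Hilbert–Schmidt norm. Recall that $\|B\|\le\operatorname{tr}B$ when $B\succeq0$. For a matrix-valued function $F$, $\|F\|_{L^p}$ is the $L^p$ norm of $x\mapsto\|F(x)\|$. The Sobolev space of order $k$ is denoted $H^k$, and $\operatorname{avg}_Q$ is the mean over $Q$. Cubes are closed, axis-parallel and have non-empty interior. Positive constants $c,C$ may change from line to line. They never depend on the features or on their number.

### 2.2 PSD Models

Let $\mathcal H$ be a separable real Hilbert space. For Hilbert–Schmidt operators $A=(A_{ij})_{i,j\le q}$ on $\mathcal H^q$ and $B$ on $\mathcal H$, define the $q\times q$ matrix
$$\langle A,B\rangle=\big(\operatorname{tr}(A_{ij}B)\big)_{i,j\le q},\qquad\text{so that}\qquad\|\langle A,B\rangle\|\le\|A\|\,\|B\|.\tag{1}$$
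If $A$ and $B$ are PSD, we may write $A_{ij}=L_iL_j^*$ and $B=SS^*$. Then
$$\langle A,B\rangle\ \text{ is the Gram matrix of }\ S^*L_1,\dots,S^*L_q,\tag{2}$$
and in particular it is PSD.

**Definition 1 (PSD model).** A PSD model is a Borel map $x\mapsto A(x)$ from $\mathcal X$ to PSD Hilbert–Schmidt operators on $\mathcal H^q$. It consists of the functions $F_B(x)=\langle A(x),B\rangle$ with $B\succeq0$. It is *normalized* if $\|A(x)\|\le1$ for all $x$, and its *size* is $\dim\mathcal H$.

The kernel SoS model $F_B(x)=\Phi(x)^*B\Phi(x)$ of Muzellec et al. (2021), with any feature map $\Phi(x):\mathbb R^q\to\mathcal H$, corresponds to $A_{ij}(x)=\Phi(x)e_i\otimes\Phi(x)e_j$. In this case $\|A(x)\|=\operatorname{tr}K(x,x)$, where $K$ is the kernel. Every bounded kernel with a measurable feature map is therefore covered after rescaling. The scalar model is the case $q=1$.

For $p\in[1,\infty]$, we measure the approximation error by
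$$e_p(F,R)=\inf\big\{\|F_B-F\|_{L^p}:\ B\succeq0,\ \|B\|\le R\big\}.$$

### 2.3 Forms That Are Not Sums of Squares

Throughout, $P$ is a symmetric $q\times q$ matrix of homogeneous polynomials of degree $2\ell$ in $r$ variables. We assume that $P(z)\succeq0$ for all $z$, and that $P$ cannot be written as $T^\top T$ for any polynomial matrix $T$.

**Example 2.** The following forms satisfy these assumptions.

(a) The quartic $z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2+z_4^4-4z_1z_2z_3z_4$, with $(q,r,\ell)=(1,4,2)$ (Choi and Lam, 1977).

(b) The matrix
$$\begin{pmatrix}z_1^2+2z_2^2&-z_1z_2&-z_1z_3\\-z_1z_2&z_2^2+2z_3^2&-z_2z_3\\-z_1z_3&-z_2z_3&z_3^2+2z_1^2\end{pmatrix},$$
with $(q,r,\ell)=(3,3,1)$ (Choi, 1975).

(c) The Hessian of a convex quartic form $f_0$ in four variables that is not sos-convex, with $(q,r,\ell)=(4,4,1)$. Such forms exist by Ahmadi and Parrilo (2013).

## 3. Approximating Polynomials with Arbitrary PSD Models

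In this section, we construct polynomials that are hard for all PSD models. We first bound the error in terms of the norm of the parameter, and then in terms of the size of the model.

### 3.1 Lower Bound under a Norm Constraint

Fix an integer $k>\max(2\ell,r/2)$, let $N=2k$, and assume that $d\ge r+4k$. Write the first $r+2N$ coordinates of $x$ as $(t,v,w)\in\mathbb R^r\times\mathbb R^N\times\mathbb R^N$. Let $\mathcal Y$ be the cube of triples $y=(s,U,V)\in\mathbb R^r\times\mathbb R^{r\times N}\times\mathbb R^{r\times N}$ with all entries in $[-1/N,1/N]$. Our targets are
$$P_y(x)=P(t-s-Uv-Vw),\qquad y\in\mathcal Y.\tag{3}$$
Each $P_y$ has degree $2\ell$ and is PSD on all of $\mathbb R^d$. We scale $P$ so that $\|P_y(x)\|\le1$ on $\mathcal X\times\mathcal Y$.

**Theorem 3 (Lower bound for every kernel).** *Let $p\in[1,\infty]$ and*
$$\alpha_p=\frac{2\ell+r/p}{k-2\ell}.$$
*For each cube $\mathcal Y_0\subset\mathcal Y$ there is $c>0$, depending only on $P$, $k$ and $\mathcal Y_0$, such that every normalized PSD model satisfies*
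$$\sup_{y\in\mathcal Y_0}e_p(P_y,R)\ \ge\ c\,R^{-\alpha_p}\qquad\text{for all }R\ge1.$$

Proof in Appendix A.2. Taking $k=\lfloor(d-r)/4\rfloor$ in Example 2 gives the following exponents.

| Targets | Dimension | Upper bound on $\alpha_p$ |
|---|---|---|
| Non-negative quartics | $d\ge24$ | $(16+16/p)/(d-23)$ |
| PSD-valued $3\times3$ quadratics | $d\ge15$ | $(8+12/p)/(d-14)$ |
| Hessians of convex quartics | $d\ge16$ | $(8+16/p)/(d-15)$ |

For the last row, $P_y$ is the top-left $4\times4$ block of the Hessian of the convex function $f_0(t-s-Uv-Vw)$. The corresponding block of a normalized model is again a normalized model.

As an example, for every kernel and every $\varepsilon\in(0,1)$ small enough, one of the strictly positive quartics $P_y+\varepsilon$ has no representation with trace below $c\,\varepsilon^{-(d-23)/16}$. Hence the constants in representation theorems for non-degenerate targets must deteriorate at least this fast. At $\varepsilon=0$, representations may cease to exist.

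**Corollary 4 (A single hard target).** *For every normalized PSD model and every $p$, there is $y\in\mathcal Y$ such that $\limsup_{R\to\infty}R^\beta e_p(P_y,R)=\infty$ for all $\beta>\alpha_p$. In particular, no Hilbert–Schmidt operator $B\succeq0$ satisfies $F_B=P_y$ almost everywhere.*

Proof in Appendix A.3.

### 3.2 Finite-Dimensional Models

In finite dimension, neither a norm constraint nor any regularity of the features is needed.

**Corollary 5 (Lower bound for $m$ features).** *Let $x\mapsto A(x)$ be any map from $\mathcal X$ to PSD operators on $(\mathbb R^m)^q$. Assume that for each $y\in\mathcal Y$ there is $B\succeq0$ with $\sup_{x\in\mathcal X}\|F_B(x)-P_y(x)\|\le\varepsilon$. Then $\varepsilon\ge c\,m^{-\alpha_\infty}$.*

Proof in Appendix A.4. The following standard construction shows that exponents of order $1/d$ are attained.

**Proposition 6 (Upper bound).** *For each $m\ge2^dq$, there is a normalized kernel SoS model of size at most $m$ with the following property. Every PSD-valued $F$ with $\|F\|_{C^2}\le1$ is uniformly within $Cm^{-2/d}$ of some $F_B$ with $\|B\|\le C\sqrt m$.*

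Proof in Appendix A.5. Thus, for every $s\ge2$, the best worst-case error over non-negative functions in the unit ball of $C^s$ lies between $c\,m^{-16/(d-23)}$ and $Cm^{-2/d}$. For $3\times3$ PSD-valued functions under a norm constraint, it lies between $c\,R^{-8/(d-14)}$ and $CR^{-4/d}$. In contrast, an unconstrained linear model with $\binom{d+4}4$ features represents all quartics exactly.

### 3.3 Rigidity of Polynomial Factorizations

Theorem 3 rests on the following statement, which does not depend on the size of the matrices.

**Proposition 7 (Rigidity).** *There is $\gamma>0$, depending only on $P$ and $k$, with the following property. Let $m\ge1$, and let $A(\tau)$ and $B(\sigma)$ be symmetric polynomial matrices of degree less than $k$, of sizes $mq$ and $m$, that are PSD on $Q_0=[-1,1]^r$. Then*
$$\operatorname{avg}_{(\tau,\sigma)\in Q_0\times Q_0}\big\|\langle A(\tau),B(\sigma)\rangle-P(\tau-\sigma)\big\|\ \ge\ \gamma.$$

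Proof in Appendix A.1. Let us outline the two arguments.

If $B$ had a smooth square root, a Taylor expansion of an exact factorization would exhibit $P$ as a sum of squares. This is the classical obstruction used by Bony et al. (2006), Scheiderer (2018) and Fawzi (2021). The square root is smooth on uniformly positive definite matrices, a fact that Muzellec et al. (2021) use to represent Hessians, but $B$ may be singular. We therefore split $B$ into a smooth square and a small *PSD* remainder. Since the remainder is PSD, its contribution vanishes on the diagonal to the same order as $P$. Since $A$ is a polynomial, this contribution is then small compared to $|\tau-\sigma|^{2\ell}$.

To reduce arbitrary features to polynomial ones, we use the bilinear terms in (3). We fix $(v,V)$, average the features over $w$, and average the parameters over $U$. This preserves positivity and the form $P$. For typical $(v,V)$, it also gains $k$ derivatives on each side. The gain is the smoothing effect of random projections (see Peres and Schlag, 2000). It is a continuous analogue of the inner-product extractor of Chor and Goldreich (1988), which underlies lifting theorems in communication complexity (Göös et al., 2016).

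## 4. Using the Lower Bound for Semidefinite Relaxations

A set has a *semidefinite representation of size $m$* if it is an affine image of an affine section of the cone of $m\times m$ PSD matrices. An *$\varepsilon$-relaxation* of a set $\mathcal K$ is a superset of $\mathcal K$ whose points are all within distance $\varepsilon$ of $\mathcal K$. The choice of norm only affects constants. We consider two sets:

- $\mathcal M_d=\operatorname{conv}\{(x^\beta)_{|\beta|\le4}:x\in\mathcal X\}$. Minimizing a quartic over $\mathcal X$ amounts to minimizing a linear function over $\mathcal M_d$.
- $\operatorname{Sep}_D=\operatorname{conv}\{aa^*\otimes bb^*:a,b\in\mathbb C^D,\ |a|=|b|=1\}$, the set of separable states.

**Theorem 8 (Size of relaxations).** *Let $\varepsilon\in(0,1)$.*

*(i) For $d\ge24$, a semidefinite representation of an $\varepsilon$-relaxation of $\mathcal M_d$ has size at least $c_d\,\varepsilon^{-(d-23)/16}$.*

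*(ii) For $D\ge27$, a semidefinite representation of an $\varepsilon$-relaxation of $\operatorname{Sep}_D$ has size at least $c_D\,\varepsilon^{-(D-26)/16}$.*

Proof in Appendix B.1. Conversely, slightly enlarging the convex hull of a net of extreme points gives relaxations of sizes $C_d\,\varepsilon^{-d}$ and $C_D\,\varepsilon^{-4D}$. At high precision, no semidefinite relaxation therefore improves on a net by more than a fixed power.

## 5. Application to Non-Negative Regression

Given samples $(x_1,Y_1),\dots,(x_n,Y_n)\in\mathcal X\times[-2,2]$ and a normalized scalar model, consider the regularized estimator of Marteau-Ferey et al. (2020):
$$\hat B\in\arg\min_{B\succeq0}\ \frac1n\sum_{i=1}^n\big(F_B(x_i)-Y_i\big)^2+\lambda_1\operatorname{tr}B+\lambda_2\|B\|^2.$$

**Corollary 9 (Regression).** *Let $d\ge24$ and $\lambda\in(0,1]$. For every normalized model there is a quartic $f$, with $0\le f\le1$ on $\mathcal X$, such that*
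$$\|F_{\hat B}-f\|_{L^2}\ \ge\ c\,\lambda^{24/(d-23)}$$
*for all samples and all $\lambda_1,\lambda_2\ge0$ with $\max(\lambda_1,\sqrt{\lambda_2})\ge\lambda$.*

Proof in Appendix B.2. The bound holds for noiseless data, and for parameters selected by cross-validation within the stated range. With $\lambda=n^{-a}$ for a fixed $a>0$, the error is at least $c\,n^{-24a/(d-23)}$, although $f$ belongs to a parametric family.

## Conclusion and Future Work

We have shown that smoothness alone does not allow PSD models to avoid the curse of dimensionality, for any choice of kernel. The same obstruction determines the size of high-precision semidefinite relaxations up to a constant factor in the exponent. Our bounds assume that the kernel is chosen before the target. This is necessary, since the single feature $\sqrt f$ represents $f$.

We have not determined the best constant in the exponent. Our constants $c$ come from a compactness argument and are not explicit, and our results say nothing below the stated dimensions. We leave these questions for future work.

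## Appendix A. Approximation by PSD Models: Proofs

### A.1 Proof of Proposition 7

Assume that no such $\gamma$ exists. All norms are equivalent on $q\times q$ polynomial matrices of bounded degree. Hence there are admissible pairs $(A_j,B_j)$, of arbitrary sizes, such that
$$\langle A_j(\tau),B_j(\sigma)\rangle\longrightarrow P(\tau-\sigma)\quad\text{uniformly on }Q_0\times Q_0.\tag{4}$$
We may assume that all errors in (4) are at most one. Fix $\eta\in(0,1)$. Below, $C$ is independent of $j$ and $\eta$, and $C_\eta$ is independent of $j$.

**Step 1: a smooth square below $B_j$.** Let $\omega_j=\operatorname{avg}_{Q_0}B_j$. A polynomial of degree less than $k$ that is non-negative on $Q_0$ is at most $C$ times its mean there. Applying this to $h^\top B_j(\sigma)h$ for each vector $h$ gives $B_j(\sigma)\preceq C\omega_j$. Using pseudo-inverses, set $b_j=\omega_j^{-1/2}B_j\omega_j^{-1/2}$. Then
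$$B_j=\omega_j^{1/2}b_j\,\omega_j^{1/2},\qquad0\preceq b_j\preceq CI\quad\text{on }Q_0.$$
Since $b_j$ is a symmetric polynomial matrix of degree less than $k$, its derivatives also have operator norm at most $C$ on $Q_0$. Define
$$S_j=\omega_j^{1/2}b_j(b_j+\eta I)^{-1/2},\qquad D_j=\eta\,\omega_j^{1/2}b_j(b_j+\eta I)^{-1}\omega_j^{1/2}.$$
The matrix $D_j$ is the parallel sum of $B_j$ and $\eta\omega_j$ (Anderson and Duffin, 1969). On $Q_0$ we have
$$B_j=S_jS_j^\top+D_j,\qquad0\preceq D_j\preceq B_j,\qquad D_j\preceq\eta\,\omega_j.\tag{5}$$

The derivatives of $b_j(b_j+\eta I)^{-1/2}$ of order at most $\ell+1$ have operator norm at most $C_\eta$. To see this, choose a constant $\Lambda$ with $b_j+I\preceq\Lambda I$. Expand $(b_j+\eta I)^{-1/2}$ as a binomial series in $I-(b_j+\eta I)/\Lambda$, which has operator norm at most $1-\eta/\Lambda$. Then differentiate term by term.

**Step 2: the remainder is small near the diagonal.** Fix $\sigma$ in the interior of $Q_0$, and let $\pi_j(\tau)=\langle A_j(\tau),D_j(\sigma)\rangle$. This is a $q\times q$ polynomial matrix of degree less than $k$. By (5), for $\tau\in Q_0$,
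$$0\preceq\pi_j(\tau)\preceq\eta\langle A_j(\tau),\omega_j\rangle\preceq C\eta I,\qquad\pi_j(\tau)\preceq\langle A_j(\tau),B_j(\sigma)\rangle.$$
Here we bounded $\langle A_j(\tau),\omega_j\rangle$ by averaging (4) over its second variable.

The sequence $(\pi_j)$ is thus bounded. Any limit point $\pi$ satisfies $0\preceq\pi(\tau)\preceq P(\tau-\sigma)$ on $Q_0$, so its Taylor coefficients at $\sigma$ of order less than $2\ell$ vanish. Its other coefficients have norm at most $C\eta$, because $\|\pi\|\le C\eta$ on $Q_0$. Therefore $\|\pi(0)\|\le C\eta|\sigma|^{2\ell}$. Together with (4), (5) and $P(-\sigma)=P(\sigma)$, this gives
$$\limsup_{j\to\infty}\big\|\langle A_j(0),S_j(\sigma)S_j(\sigma)^\top\rangle-P(\sigma)\big\|\le C\eta|\sigma|^{2\ell}.\tag{6}$$

**Step 3: Taylor expansion.** Factor the blocks of $A_j(0)$ as $L_{j,i}L_{j,i'}^\top$. Let $G_j(\sigma)$ be the linear map from $\mathbb R^q$ to the Euclidean space of matrices defined by
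$$G_j(\sigma)e_i=S_j(\sigma)^\top L_{j,i}=b_j(\sigma)\big(b_j(\sigma)+\eta I\big)^{-1/2}\omega_j^{1/2}L_{j,i}.$$
By (2), the first matrix in (6) is $G_j(\sigma)^*G_j(\sigma)$. Moreover,
$$\sum_i\|\omega_j^{1/2}L_{j,i}\|^2=\operatorname{tr}\langle A_j(0),\omega_j\rangle\le C.$$
By Step 1, the derivatives of $G_j$ up to order $\ell+1$ are therefore bounded by $C_\eta$.

Let $T_j$ be the Taylor polynomial of $G_j$ of degree $\ell$ at the origin, so that $\|G_j(\sigma)-T_j(\sigma)\|\le C_\eta|\sigma|^{\ell+1}$. The columns of the coefficients of $T_j$ span a space of dimension at most $q\binom{r+\ell}\ell$. We embed it isometrically in a fixed Euclidean space of that dimension, which leaves $T_j^*T_j$ unchanged. Along a subsequence, $T_j$ then converges to a polynomial matrix $T$ of degree at most $\ell$.

By (6), $\limsup_j\|G_j(\sigma)\|\le C|\sigma|^\ell$. Hence, for $\sigma$ in the interior of $Q_0$,
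$$\|T(\sigma)\|\le C_\eta|\sigma|^\ell,\qquad\|T(\sigma)^\top T(\sigma)-P(\sigma)\|\le C\eta|\sigma|^{2\ell}+C_\eta|\sigma|^{2\ell+1}.$$
The first bound shows that $T$ is homogeneous of degree $\ell$. Divide the second by $|\sigma|^{2\ell}$ and let $\sigma\to0$ along rays. We obtain $\|T^\top T-P\|\le C\eta$ on the unit sphere.

In particular, $T$ is bounded on the sphere independently of $\eta$. Letting $\eta\to0$ along a subsequence yields a polynomial matrix $T$ with $P=T^\top T$, a contradiction. ∎

### A.2 Proof of Theorem 3

We start with two lemmas. The first is responsible for the gain of derivatives.

**Lemma 10.** *Let $M$ be uniform on a cube of half-side $2\kappa$ in $\mathbb R^{r\times N}$, and let $u$ be independent and uniform on $[-\kappa,\kappa]^N$. For all $\xi\in\mathbb R^r$ and all square-integrable complex matrix-valued functions $g,h$,*
$$\mathbb E_M\big\|\mathbb E_u\,e^{i\xi^\top Mu}g(u)\big\|^2\le\frac{C\,\mathbb E\|g(u)\|^2}{(1+|\xi|)^N},\qquad\mathbb E_u\big\|\mathbb E_M\,e^{i\xi^\top Mu}h(M)\big\|^2\le\frac{C\,\mathbb E\|h(M)\|^2}{(1+|\xi|)^N},$$
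*where $C$ depends only on $r$, $N$ and $\kappa$.*

*Proof.* By summing over entries, it suffices to treat scalar functions. For $|\xi|\le1$, both bounds follow from Jensen's inequality. Otherwise, the $N$ coordinates of $M^\top\xi$ are independent, and each has density at most $(4\kappa\max_i|\xi_i|)^{-1}$. By Plancherel's theorem, the left-hand side of the first bound is at most
$$C|\xi|^{-N}\int_{\mathbb R^N}\big|\mathbb E_u\,e^{i\zeta^\top u}g(u)\big|^2d\zeta\le C|\xi|^{-N}\,\mathbb E|g(u)|^2.$$
The second bound concerns the transposed integral operator, which has the same norm. ∎

The second lemma replaces a smooth PSD-valued function by a PSD-valued polynomial, with constants that do not depend on the matrix size.

**Lemma 11.** *Let $Q\subset\mathbb R^r$ be a cube of side $\delta$, let $k>r/2$, and let $Z\in H^k(Q)$ take values in symmetric matrices. Set $|Z|_Q^2=\sum_{|\beta|=k}\operatorname{avg}_Q\|\partial^\beta Z\|^2$. There is a symmetric polynomial matrix $Z^+$ of degree less than $k$ such that, almost everywhere on $Q$,*
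$$Z^+\succeq Z,\qquad\|Z^+-Z\|\le C\delta^k|Z|_Q,$$
*where $C$ depends only on $r$ and $k$.*

*Proof.* We work with continuous representatives. Let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto polynomials of degree less than $k$. The Sobolev embedding, the Poincaré inequality and scaling give, for scalar $g\in H^k(Q)$,
$$\sup_Q|g-\Pi g|^2\le C\delta^{2k}\sum_{|\beta|=k}\operatorname{avg}_Q|\partial^\beta g|^2.$$
Let $E=Z-\Pi Z$, with $\Pi$ applied entrywise. For a fixed vector $h$, apply this inequality to each coordinate of $Zh$ and sum. Since $h$ is arbitrary, we obtain
$$E(\tau)^2\preceq W:=C\delta^{2k}\sum_{|\beta|=k}\operatorname{avg}_Q(\partial^\beta Z)^2\qquad\text{for all }\tau\in Q.$$
The square root is operator monotone, so $E\preceq(E^2)^{1/2}\preceq W^{1/2}$. Take $Z^+=\Pi Z+W^{1/2}$. Then $Z^+-Z=W^{1/2}-E$ is PSD, and its norm is at most $2(\operatorname{tr}W)^{1/2}\le C\delta^k|Z|_Q$. ∎

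We now prove the theorem. Let $\varepsilon>\sup_{y\in\mathcal Y_0}e_p(P_y,R)$. Let $\mathcal Y_0$ have center $(s_0,U_0,V_0)$ and half-side $2\kappa\le1/N$.

**Step 1: reductions.** The map $y\mapsto P_y$ is continuous in the uniform norm, and $\mathcal Y_0$ is compact. We can therefore choose a Borel map $y\mapsto B(y)\succeq0$ taking finitely many values, with $\|B(y)\|\le R$ and
$$\|F_{B(y)}-P_y\|_{L^p}\le\varepsilon\qquad\text{for all }y\in\mathcal Y_0.\tag{7}$$
By (1) and spectral truncation, these values can be chosen of finite rank. Compress $A(x)$ to the sum of their ranges. This leaves each $F_{B(y)}$ unchanged and does not increase $\|A(x)\|$. We may thus assume that $\mathcal H$ is finite-dimensional.

Averaging $A$ over the last $d-r-2N$ coordinates preserves positivity, the normalization and (7). We may thus assume that $x=(t,v,w)$. Finally, we extend $A$ by zero to all $t\in\mathbb R^r$, and $B$ by zero to all $s\in\mathbb R^r$.

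**Step 2: smoothing.** Let $v,w$ be uniform on $[-\kappa,\kappa]^N$, and let $U,V$ be uniform on the corresponding factors of $\mathcal Y_0$, all four being independent. Given $(v,V)$, define on $\mathbb R^r$
$$\bar A(\tau)=\mathbb E_w\,A(\tau+Vw,v,w),\qquad\bar B(\sigma)=\mathbb E_U\,B(\sigma-Uv,U,V).$$
These functions are PSD, with $\|\bar A\|\le1$ and $\|\bar B\|\le R$. Let $\mathcal F$ denote the Fourier transform in the first variable. Then
$$\mathcal F\bar A(\xi)=\mathbb E_w\,e^{i\xi^\top Vw}\mathcal FA(\xi,v,w),\qquad\mathcal F\bar B(\xi)=\mathbb E_U\,e^{-i\xi^\top Uv}\mathcal FB(\xi,U,V).$$
Apply the first bound of Lemma 10 to $\mathcal F\bar A$ conditionally on $v$, and the second to $\mathcal F\bar B$ conditionally on $V$. Multiply by $(1+|\xi|)^{2k}$ and integrate over $\xi$. Since $N=2k$, Plancherel's theorem gives
$$\mathbb E_{v,V}\|\bar A\|_{H^k(\mathbb R^r)}^2\le C,\qquad\mathbb E_{v,V}\|\bar B\|_{H^k(\mathbb R^r)}^2\le CR^2.\tag{8}$$

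**Step 3: localization.** Let $J\ge1$ be an integer, to be chosen later, and let $\delta=2\kappa/J$. Divide $s_0+[-\kappa,\kappa]^r$ into $J^r$ cubes of side $\delta$. Independently of $(v,w,U,V)$, draw one of these cubes $Q$ uniformly, and then draw $\tau,\sigma$ independently and uniformly in $Q$. Set
$$x=(\tau+Vw,v,w),\qquad y=(\sigma-Uv,U,V).$$
The entries of $Uv$ and $Vw$ are at most $\kappa$ in absolute value, so $x\in\mathcal X$ and $y\in\mathcal Y_0$. By (3), $P_y(x)=P(\tau-\sigma)$.

The pair $(\tau,\sigma)$ has density at most $C\delta^{-r}$. Given $(v,w,U,V)$, the first components of $x$ and $y$ form a translate of this pair. Hence $(x,y)$ has density at most $C\delta^{-r}$ on $\mathcal X\times\mathcal Y_0$. By (7) and Hölder's inequality,
$$\mathbb E\big\|\langle A(x),B(y)\rangle-P(\tau-\sigma)\big\|\le C\delta^{-r/p}\varepsilon.$$

Given $(v,V,\tau,\sigma)$, the point $x$ depends only on $w$, and $y$ depends only on $U$. The conditional expectation of $\langle A(x),B(y)\rangle$ is therefore $\langle\bar A(\tau),\bar B(\sigma)\rangle$. By Jensen's inequality,
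$$\Delta:=\operatorname{avg}_{Q\times Q}\big\|\langle\bar A(\tau),\bar B(\sigma)\rangle-P(\tau-\sigma)\big\|\qquad\text{satisfies}\qquad\mathbb E\,\Delta\le C\delta^{-r/p}\varepsilon.$$
From (8), we also have $\mathbb E|\bar A|_Q^2\le C$ and $\mathbb E|\bar B|_Q^2\le CR^2$. By Markov's inequality, with positive probability these three quantities are all at most four times their expectations. We fix such a triple $(v,V,Q)$, so that
$$\Delta\le C\delta^{-r/p}\varepsilon,\qquad|\bar A|_Q\le C,\qquad|\bar B|_Q\le CR.$$

**Step 4: conclusion.** Lemma 11 gives polynomials $\bar A^+$ and $\bar B^+$ of degree less than $k$ that are PSD on $Q$. Almost everywhere on $Q$, they are within $C\delta^k$ of $\bar A$ and within $CR\delta^k$ of $\bar B$, respectively. By (1), and since $\delta\le1$,
$$\operatorname{avg}_{Q\times Q}\big\|\langle\bar A^+(\tau),\bar B^+(\sigma)\rangle-P(\tau-\sigma)\big\|\le C\delta^{-r/p}\varepsilon+CR\delta^k.$$
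Map $Q$ onto $Q_0$ by a translation and a dilation, and divide $\bar B^+$ by $(\delta/2)^{2\ell}$. As $P$ is homogeneous, Proposition 7 yields
$$\gamma\,(\delta/2)^{2\ell}\le C\delta^{-r/p}\varepsilon+CR\delta^k.$$
Choose $J=\lceil C_1R^{1/(k-2\ell)}\rceil$, with a constant $C_1\ge1$ large enough that the last term is at most half of the left-hand side. Then $\varepsilon\ge c\,\delta^{2\ell+r/p}\ge c\,R^{-\alpha_p}$. ∎

### A.3 Proof of Corollary 4

For each $R$, the function $y\mapsto e_p(P_y,R)$ is continuous. For an integer $j\ge1$ and a rational $\beta>\alpha_p$, the set
$$\big\{y\in\mathcal Y:\ e_p(P_y,R)\le jR^{-\beta}\text{ for all }R\ge1\big\}$$
is therefore closed. By Theorem 3, it contains no cube. By Baire's theorem, some $y\in\mathcal Y$ lies outside all of these countably many sets. Since $e_p(P_y,R)\le1$, this $y$ satisfies the first claim. An exact representation $F_B=P_y$ would give $e_p(P_y,R)=0$ for all $R\ge\|B\|$, which proves the second. ∎

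### A.4 Proof of Corollary 5

We may assume that $0<\varepsilon\le1$. The targets are uniformly Lipschitz. Replacing $A(x)$ by its value at a nearest point of a fine enough grid increases the error to at most $2\varepsilon$. The map $A$ is now Borel and takes finitely many values.

We normalize it using the optimal design argument of Kiefer and Wolfowitz (1960); see also Briët et al. (2015). Let $a(x)=\sum_iA_{ii}(x)$. Since $A(x)$ is PSD, compressing all matrices to the sum of the ranges of the $a(x)$ does not change any $F_B$. Let $\Sigma$ maximize the determinant over the convex hull of the $a(x)$. Then $\Sigma\succ0$, and first-order optimality gives $\operatorname{tr}(\Sigma^{-1}a(x))\le m$ for all $x$. Set
$$A'_{ij}(x)=m^{-1}\Sigma^{-1/2}A_{ij}(x)\Sigma^{-1/2},\qquad B'=m\,\Sigma^{1/2}B\,\Sigma^{1/2}.$$
Then $\langle A'(x),B'\rangle=F_B(x)$ and $\|A'(x)\|\le\operatorname{tr}A'(x)\le1$. For each $B$ that approximates a target,
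$$\|B'\|\le m\operatorname{tr}(\Sigma B)\le m\max_x\operatorname{tr}F_B(x)\le Cm.$$
Theorem 3 with $p=\infty$ and $R=Cm$ gives the result. ∎

### A.5 Proof of Proposition 6

Take a regular grid $(x_j)$ on $\mathcal X$ with $\lfloor(m/q)^{1/d}\rfloor\ge2$ points per axis. Let $h_j$ be its multilinear hat functions, which are non-negative and sum to one. Let $\Phi(x)$ be the column of blocks $\sqrt{h_j(x)/q}\,I_q$, and let $B$ be block-diagonal with blocks $qF(x_j)$. This model is normalized and has size at most $m$, and $\|B\|\le C\sqrt m$. The function $F_B=\sum_jh_jF(x_j)$ is the multilinear interpolant of $F$. Its error is at most $C$ times the squared mesh size, hence at most $Cm^{-2/d}$. ∎

## Appendix B. Relaxations and Regression: Proofs

### B.1 Proof of Theorem 8

We recall the factorization argument of Gouveia et al. (2013). Let $\mathcal C=\{\pi(A):A\in\mathcal L,\ A\succeq0\}$, where $\mathcal L$ is an affine space of symmetric $m\times m$ matrices and $\pi$ is affine. Restricting to the smallest face of the PSD cone that contains the feasible set, we may assume that $\mathcal L$ contains a positive definite matrix. By strong duality, every affine function $g$ that is non-negative on $\mathcal C$ then satisfies
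$$g(\pi(A))=\operatorname{tr}(AB)+\nu=\operatorname{tr}\big((A\oplus1)(B\oplus\nu)\big)\qquad\text{for all }A\in\mathcal L,\tag{9}$$
for some $B\succeq0$ and $\nu\ge0$.

*(i)* Take $P$ from Example 2(a), and let $\mathcal C$ be an $\varepsilon$-relaxation of $\mathcal M_d$. For each $x\in\mathcal X$, choose a feasible $A(x)$ with $\pi(A(x))=(x^\beta)_{|\beta|\le4}$. The coefficients of $P_y$ define a linear function of bounded norm that is non-negative on $\mathcal M_d$. After adding $C\varepsilon$, it is non-negative on $\mathcal C$. By (9), the model $x\mapsto A(x)\oplus1$ represents $P_y+C\varepsilon$ for every $y$. Corollary 5 gives $\varepsilon\ge c\,(m+1)^{-16/(d-23)}$, which proves the claim.

*(ii)* Let $P_0$ be the matrix of Example 2(b), and let $P(z,z')=z'^\top P_0(z)z'$. This is a non-negative quartic form in $r=6$ variables, which vanishes when $z=0$ or $z'=0$. Any decomposition of $P$ into squares would thus use only bilinear forms, and would give a factorization $P_0=T^\top T$. Hence $P$ is not a sum of squares. Take $d=D-1$ and $k=\lfloor(D-7)/4\rfloor\ge5$, so that $\alpha_\infty\le16/(D-26)$.

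Write $\hat x=(1,x)\in\mathbb R^D$. Then $P_y(x)=P(M_y\hat x,M_y'\hat x)$ for bounded $3\times D$ matrices $M_y,M_y'$. The form $(a,b)\mapsto P(M_ya,M_y'b)$ is biquadratic. There is therefore a bounded matrix $W_y$, which is a sum of tensor products of real symmetric matrices, such that
$$\operatorname{tr}\big(W_y(aa^\top\otimes bb^\top)\big)=P(M_ya,M_y'b)\ge0\qquad\text{for all }a,b\in\mathbb R^D.$$
For real symmetric $S$ and $a=a_1+ia_2$, we have $\operatorname{tr}(Saa^*)=a_1^\top Sa_1+a_2^\top Sa_2$. It follows that $\operatorname{tr}(W_yX)\ge0$ on $\operatorname{Sep}_D$. Thus $\operatorname{tr}(W_yX)+C\varepsilon\ge0$ on any $\varepsilon$-relaxation $\mathcal C$.

For each $x$, choose a feasible $A(x)$ with $\pi(A(x))=|\hat x|^{-4}\,\hat x\hat x^\top\otimes\hat x\hat x^\top$. By (9), the model $x\mapsto|\hat x|^4(A(x)\oplus1)$ represents $P_y+C\varepsilon|\hat x|^4$ for every $y$. We conclude with Corollary 5. ∎

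### B.2 Proof of Corollary 9

The objective is at most $4$ at $B=0$. Hence $\lambda_1\operatorname{tr}\hat B\le4$ and $\lambda_2\|\hat B\|^2\le4$, so that $\|\hat B\|\le4/\lambda$. Apply Theorem 3 to Example 2(a) with $p=2$ and $R=4/\lambda$, for which $\alpha_2\le24/(d-23)$. Take for $f$ a target $P_y$ that maximizes $e_2(P_y,R)$. ∎
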